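# One Call Suffices: exact embedded planning under every prior with the reflective universal inductor

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedded Bayesian agent must predict a universe that contains both the agent and its predictor. Meulemans et al. (2025) resolve this circularity with the reflective universal inductor (RUI), a Solomonoff-style mixture over programs that may consult the mixture itself. Unlike a reflective oracle, the RUI leaves non-halting probability mass out of its predictions. Its programs, however, have a budget of oracle calls, and the known RUI agents share one prior and plan only approximately. Combining the advantages of the two frameworks was left open. Here we show that every RUI already combines them. A single call to it reproduces any almost surely halting binary computation that makes unlimited calls to the RUI and to the halting oracle. Agents with different priors can therefore plan exactly over an infinite horizon, at one call per action bit, while satisfying the grain-of-truth property. We also determine the limits of the framework. For no prior can the budget be dropped from the definition, and the Turing degrees that compute an RUI are exactly the PA degrees relative to the halting problem. In particular, an RUI is never limit computable and never unique.

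## 1. Introduction

Agents that learn alongside other learners need to anticipate one another. Bayesian prediction achieves this when each agent's prior gives positive weight to the process that generates its experience, a condition known as the *grain-of-truth property* (Kalai and Lehrer, 1993). For an embedded agent, that process includes the agent itself. Its hypothesis class must therefore contain optimal responses to a mixture over the same class. The class underlying AIXI (Hutter, 2005) does not have this property.

Two constructions repair the defect. *Reflective oracles* (Fallenstein, Taylor and Christiano, 2015; Fallenstein, Soares and Taylor, 2015) answer questions about machines that use the same oracle. They support exact planning and different priors, and they can be limit computable (Leike et al., 2016; Wyeth et al., 2025). Recent work on universal prediction and control builds on them (Kim and Lee, 2026; Kusum, 2026). Their mixtures depart from Solomonoff's in one respect: the probability that a machine fails to halt is reassigned to its outputs.

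The *reflective universal inductor* of Meulemans et al. (2025) makes no such reassignment. Its oracle answers questions about one Bayesian mixture over machines that use the oracle. To prove that it exists, the authors require each machine to fix a budget of calls before each output bit. They obtain the grain-of-truth property for approximate finite-horizon planners that all use the oracle's own prior. They regard exact infinite-horizon planning as ruled out by the budget, and they leave open whether the benefits of both constructions can be had together. They also leave open whether the RUI is unique.

We settle these questions without changing any definition. A machine does not have to finish a long computation before acting, because the inductor already predicts the result. We arrange an infinite sequence of bounded computations, each of which can read the prediction for the next. Self-consistency then forces the first prediction to contain the exact answer. We further show that the exactness of the mixture gives access to the halting problem, which lets one RUI evaluate the mixtures of all other priors.

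Several ingredients have precedents. Kusum (2026) studies hypotheses that copy a reflective predictor except at selected positions, and the machine in our Lemma 3.2 is of this kind. Passing to a string where a bounded likelihood ratio is nearly maximal is a standard device in algorithmic randomness. Greenberg, Miller and Nies (2019) show that a martingale majorizing the optimal c.e. supermartingale has PA degree, by a necessarily non-uniform argument. Miller (2004) and Day and Miller (2013) connect fixed-point objects of this type with PA degrees. Lemma 3.5 adapts the argument by which Chaitin's Ω decides halting (Chaitin, 1975). Our planner chooses action bits by comparing values, following Leike et al. (2016) and Meulemans et al. (2025).

> **Box 1: Summary of core contributions**
>
> All results hold for every lower semicomputable universal prior. Items 1 and 2 hold for every RUI.
>
> 1. **One call suffices.** A single RUI call simulates unlimited calls to the RUI and to the halting oracle (Theorem 3.1).
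> 2. **Exact planning under every prior.**
>    - (i) The RUI hypothesis class contains the normalized mixture of every other prior, with non-halting mass still excluded (Theorem 4.2).
>    - (ii) Exact best responses to these mixtures need one call per action bit. Such agents satisfy the grain-of-truth property and converge to $\epsilon$-subjective correlated embedded equilibria (Theorem 4.3 and Corollary 4.4).
> 3. **The budget is necessary.** No RUI exists for the mixture over unrestricted machines (Theorem 5.1).
> 4. **Exact complexity.** A set computes some RUI if and only if it has PA degree relative to the halting problem. There are continuum many RUIs, none of them limit computable (Theorem 5.2 and Corollary 5.3).

## 2. Background

### 2.1 Mathematical preliminaries

**Semimeasures.** Let $\mathcal B=\{0,1\}$ and let $\varepsilon$ be the empty string. A *semimeasure* is a map $\lambda:\mathcal B^*\to[0,1]$ with $\lambda(h)\ge\lambda(h0)+\lambda(h1)$. It is a *measure* if equality always holds and $\lambda(\varepsilon)=1$. We write $\lambda(h'\mid h)=\lambda(hh')/\lambda(h)$. A semimeasure $\rho$ *dominates* $\lambda$ if $\rho\ge c\lambda$ for some $c>0$.

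**Computing with real functions.** A *name* of a real-valued function $F$ on a countable set is a rational-valued function $\alpha$ with $|\alpha(x,m)-F(x)|\le2^{-m}$.

- $F$ is *computable from* $F'$ if one Turing machine turns every name of $F'$ into a name of $F$.
- $F$ is *lower semicomputable from* $F'$ if one Turing machine, given any name of $F'$ and any $x$, enumerates the rationals below $F(x)$.

The domain of $F$ need not be decidable, and nothing is required outside it. We write $\emptyset'$ for the halting problem and identify sets with their indicator functions.

**Oracle machines.** A *probabilistic oracle* is a map $\sigma:\mathcal B^*\to[0,1]$. A call with query $q$ returns 1 with probability $\sigma(q)$, independently of all other calls. An *abstract probabilistic oracle machine* (APOM) is a monotone Turing machine with fair coins and an instruction for calling an oracle. We write $\lambda_M^\sigma(h;x)$ for the probability that the output of $M$, with oracle $\sigma$ and input $x$, begins with $h$. We omit $x$ when there is no input. A machine *returns* $b$ if $b$ is its first output bit.

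Let $\lambda_{M,s}^\sigma(h;x)$ be the probability that $h$ is printed within $s$ steps. This is a rational polynomial in finitely many values $\sigma(q)$, the polynomial is computable from $(M,x,h,s)$, and it increases with $s$ to $\lambda_M^\sigma(h;x)$. Hence $\lambda_M^\sigma(h;x)$ is lower semicomputable from $\sigma$, uniformly in $M$.

### 2.2 The reflective universal inductor

The next two definitions are those of Meulemans et al. (2025, Section 5.1).

**Definition 2.1 (Restricted machine).** An *rAPOM* is an APOM that works in stages, one per output bit. In each stage it first computes a budget without calling the oracle. It then computes with at most that many calls, and finally prints a bit. Both computations may flip coins and may run forever. The format is enforced syntactically. An rAPOM equipped with an oracle is an *rPOM*.

A *prior* is a lower semicomputable assignment of positive weights $v_M$ to the rAPOMs with $\sum_Mv_M\le1$. Solomonoff priors are examples. The corresponding mixture is
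$$\rho^v_\sigma(h):=\sum_{M\text{ an rAPOM}}v_M\,\lambda_M^\sigma(h),$$
which is positive for every $h$.

**Definition 2.2 (RUI).** Let $w$ be a prior. An oracle $\tau$ is a *$w$-RUI oracle* if, for all $b\in\mathcal B$, rational $p\in[0,1]$ and $h\in\mathcal B^*$,
$$\rho^w_\tau(b\mid h)>p\ \Rightarrow\ \tau(\langle b,p,h\rangle)=1,\qquad \rho^w_\tau(b\mid h)<p\ \Rightarrow\ \tau(\langle b,p,h\rangle)=0.\tag{1}$$
The mixture $\rho^w_\tau$ is then called a *$w$-RUI*.

**Theorem 2.3 (Meulemans et al., 2025, Theorem 5.16).** *For every prior $w$ there is a $w$-RUI oracle.*

In Sections 3 and 4 we fix an arbitrary prior $w$ and an arbitrary $w$-RUI oracle $\tau$. We write
$$\rho:=\rho^w_\tau,\qquad \rho^v:=\rho^v_\tau,\qquad W:=\rho(\varepsilon)=\sum_Mw_M.$$
The *forecasts* of $\rho$ are the function $(b,h)\mapsto\rho(b\mid h)$. The hypothesis class of *universes* is $\mathcal M^\tau:=\{\lambda_M^\tau:M\text{ an rAPOM}\}$. Every $\rho^v$ dominates every member of $\mathcal M^\tau$.

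### 2.3 Embedded AIXI agents

An agent has finitely many actions $a$ (at least two), finitely many percepts $e$ with computable rewards $r(e)\in[0,1]$, and a computable discount $\gamma\in[0,1)$. Complete prefix-free codes turn action-percept histories $\eta$ into binary strings, so a prior $v$ yields conditionals $\rho^v(a\mid\eta)$ and $\rho^v(e\mid\eta a)$. For a bounded function $V$ on histories, put
$$(TV)(\eta,a):=\sum_e\rho^v(e\mid\eta a)\big[(1-\gamma)r(e)+\gamma V(\eta ae)\big].$$
Missing probability mass thus earns no further reward. The value of a policy $\pi$, and the optimal and $k$-step action values, are the bounded solutions of
$$V^\pi=\sum_a\pi(a\mid\cdot)\,(TV^\pi)(\cdot,a),\qquad Q^*=T\max_aQ^*(\cdot,a),\tag{2}$$
$$Q^1=T\sum_a\rho^v(a\mid\cdot)\,Q^1(\cdot,a),\qquad Q^{k+1}=T\max_aQ^k(\cdot,a).\tag{3}$$
An *embedded best response* to $\rho^v$ maximizes $V^\pi$ at every history. An *exact $k$-step planner* plays only maximizers of $Q^k$.

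Meulemans et al. (2025, Theorems 5.31 and 5.32) treat the case $v=w$. They implement by rPOMs the policies that maximize $Q^{k_t}$ at time $t$ up to an error $\epsilon_t>0$. When $k_t\to\infty$ and $\epsilon_t\to0$, these agents converge to $(\epsilon,\delta)$-equilibria, where $\delta>0$ is the loss from imperfect planning. The question they leave open can be put as follows.

**Problem 2.4.** Find an oracle and a hypothesis class that contains all computable universes and has three properties:

1. The mixtures exclude non-halting mass.
2. Different agents may use different priors.
3. Universes containing exact embedded best responses to these mixtures belong to the class.

## 3. One call to the reflective universal inductor

An *extended machine* is an APOM that may call both $\tau$ and $\emptyset'$ without any limit. For such a machine, let $p_b(M,x)$ be the probability that it returns $b$ on input $x$. Our main result removes all of these calls but one.

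**Theorem 3.1 (One call suffices).** *For every prior $w$ and every $w$-RUI oracle $\tau$, there is a computable map $f$ such that, for every extended machine $M$ and every input $x$,*
$$p_1(M,x)\ \le\ \tau(f(M,x))\ \le\ 1-p_0(M,x).$$
*In particular, if $M$ returns a bit with probability one, then the answer to the single query $f(M,x)$ has exactly the distribution of that bit.*

The proof has three steps. We first make the inductor report the outcomes of bounded computations, then link these reports to handle unbounded computations, and finally recover the halting problem.

### 3.1 Relaying decisions through the inductor

A *test* is an APOM $G$ that takes an input $(g,n)\in\mathcal B^*\times\mathbb N$, always returns a bit, and makes a number of calls bounded by a computable function of its input. Dominance alone gives a test only a small share of the mixture. The next lemma finds a context $g$ in which that share becomes decisive for all $n$ at once.

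**Lemma 3.2 (Relay).** *For every test $G$ there is a string $g$ such that, for all $n\in\mathbb N$ and $b\in\mathcal B$,*
$$\rho(b\mid g0^n1)\ \ge\ \tfrac34\,p_b\big(G,(g,n)\big).$$

*Proof.* See Appendix A.2. ∎

If the test returns $b$ with probability at least $3/4$, then $\rho(b\mid g0^n1)\ge9/16$. The query $\langle1,\frac12,g0^n1\rangle$ is then answered by $b$ with certainty. Since $G$ receives $g$ as an input, it can ask these queries itself.

### 3.2 From bounded to unbounded computations

We now use infinitely many addresses $n$ for one computation. The test at level $k$ simulates the computation for $k$ steps. If the evidence is conclusive it reports the result, and otherwise it copies level $k+1$. The relay removes the sampling error at each level, so a conclusion reached at any depth arrives intact at level 0.

**Lemma 3.3 (Chain).** *There is a computable map $(M,x,p)\mapsto h(M,x,p)\in\mathcal B^*$, defined for APOMs $M$, inputs $x$ and $p\in(\mathbb Q\cap[0,1])\cup\{\star\}$, with the following properties.*

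1. $p_1(M,x)\le\tau(\langle1,\frac12,h(M,x,\star)\rangle)\le1-p_0(M,x)$.
2. *For rational $p$, if $p<p_1(M,x)$ then $\rho(1\mid h(M,x,p))\ge\frac9{16}$. If $p>1-p_0(M,x)$ then $\rho(1\mid h(M,x,p))\le\frac7{16}$.*

*Proof.* See Appendix A.3. ∎

Sampling alone estimates a tie-breaking probability $\tau(q)$ only with some risk of error. Part 2 removes that risk.

**Corollary 3.4.** *The oracle $\tau$ and the forecasts of $\rho$ are computable from each other. An APOM with oracle $\tau$ can generate, value by value, a function that is almost surely a name of $\tau$.*

*Proof.* Let $E$ be the machine that asks its input $q$ and returns the answer, so that $p_1(E,q)=\tau(q)=1-p_0(E,q)$. Approximate $\rho(1\mid h(E,q,p))$ within $1/32$. By Lemma 3.3, a result above $1/2$ implies $p\le\tau(q)$, and any other result implies $p\ge\tau(q)$. Bisection now computes $\tau$ from the forecasts. The remaining claims follow from Lemma A.1. ∎

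### 3.3 Recovering the halting problem

The previous steps used only lower bounds on $\rho$. We now use the fact that $\rho$ is exactly the sum of its components. Once the other machines have accounted for almost all of $\rho(h)$, a designated machine can no longer contribute to $h$.

**Lemma 3.5.** *The halting problem $\emptyset'$ is computable from $\tau$.*

*Proof.* See Appendix A.4. ∎

*Proof of Theorem 3.1.* By Corollary 3.4 and Lemma 3.5, some APOM with oracle $\tau$ decides $\emptyset'$ with probability one. Substitute it for the calls of $M$ to $\emptyset'$. This computably yields an APOM $\widetilde M$ with the same return probabilities. Take $f(M,x):=\langle1,\frac12,h(\widetilde M,x,\star)\rangle$ and apply Lemma 3.3. ∎

We will apply the theorem in the following form.

**Corollary 3.6.** *Let $t_0,t_1:X\to[0,1]$ be lower semicomputable from $\tau$, with $t_0+t_1\le1$. There is a total computable map $q$ with $t_1(x)\le\tau(q(x))\le1-t_0(x)$ for all $x\in X$.*

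*Proof.* Let $M$ generate a name of $\tau$ and the digits of a uniform $U\in[0,1]$. It returns 1 once it verifies $U<t_1(x)$, and 0 once it verifies $1-U<t_0(x)$. These events are disjoint, and their probabilities are $t_1(x)$ and $t_0(x)$. Take $q(x):=f(M,x)$. ∎

**Remark 3.7 (Dependence on the oracle).** The map $f$ depends on $\tau$ only through the finite string $g$. The proof of Lemma 3.3 applies the relay to one fixed test, and hence involves one fixed machine $R$ from Appendix A.2. If $w_R\ge\frac34W$, then $g=\varepsilon$ works and a single $f$ serves every $w$-RUI oracle. This holds for the Solomonoff prior of a reference machine that gives $R$ a one-bit program and prefixes all other programs with a fixed three-bit string.

## 4. Embedded AIXI agents with exact planning

### 4.1 The hypothesis class

To use another prior, an agent must know how much probability each machine will still produce in the future. For restricted machines, the halting problem supplies this information. The next lemma is an effective version of the continuity argument behind Theorem 2.3.

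**Lemma 4.1.** *For rAPOMs $M$, the function $(M,x,h)\mapsto\lambda_M^\sigma(h;x)$ is computable from $\sigma$ and $\emptyset'$, by an algorithm that works for every oracle $\sigma$. The same is true of $\rho^v_\sigma$ for each prior $v$.*

*Proof.* See Appendix A.5. ∎

**Theorem 4.2 (The RUI hypothesis class).** *For a semimeasure $\lambda$ with $\lambda(\varepsilon)=1$, the following are equivalent:*

- *(a) $\lambda\in\mathcal M^\tau$;*
- *(b) $\lambda$ is computable from $\tau$, or equivalently from the forecasts of $\rho$;*
- *(c) $\lambda$ is generated by an rPOM that makes at most two calls per output bit.*

*Moreover:*

1. *For every prior $v$, the mixture $\rho^v$ is computable from $\tau$. Hence $\rho^v/\rho^v(\varepsilon)\in\mathcal M^\tau$.*
2. *Every semimeasure that is lower semicomputable from $\tau$ is bounded above by a measure generated with one call per bit. In particular, every measure generated by an extended machine belongs to $\mathcal M^\tau$.*

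*Proof.* See Appendix A.6. ∎

**Remark 4.3 (Forecasts determine the class).** For a reflective oracle, Kusum (2026) constructs a particular dominant predictor whose forecasts compute exactly the hypotheses in its class. The equivalence of (a) and (b) shows that every RUI has the analogous property.

### 4.2 Exact planning and mutual prediction

**Theorem 4.3 (Exact embedded AIXI).** *For every prior $v$, some embedded best response to $\rho^v$ is implemented by an rPOM with oracle $\tau$ that makes exactly one call for each bit of the chosen action. For every $k$, the same holds for an exact $k$-step planner.*

*Proof.* See Appendix A.7. ∎

Now consider $N$ such agents, each with its own prior $v_i$, discount, actions and percepts. They interact through an environment that maps each joint history and joint action to a semiprobability over joint percepts. We assume that these probabilities are computable from $\tau$.

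This assumption covers all computable environments. By Lemmas 3.5 and 4.1 it covers all environments implemented by rPOMs. It also covers every extended machine that produces a percept with probability one, because lower semicomputable probabilities that sum to one are computable.

Let $\upsilon^i$ be the *personal universe* of agent $i$, that is, the semimeasure describing its own encoded history. Let $D_\infty(\cdot,\cdot\mid\eta)$ be the total variation distance between laws of the entire future after $\eta$, with missing mass assigned to a terminal symbol.

**Corollary 4.4 (Grain of truth and convergence).** *Each $\upsilon^i$ belongs to $\mathcal M^\tau$, so $\rho^{v_i}$ dominates it. Suppose also that the environment always produces a percept and that all agents use the best responses of Theorem 4.3. Then for every $\epsilon>0$ there is $t_0$ such that, for all $t\ge t_0$,*
$$\Pr\big[\,D_\infty(\rho^{v_i},\upsilon^i\mid\eta^i_{<t})\le\epsilon\ \text{ for all }i\,\big]>1-\epsilon,$$
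*while each policy is an exact best response to its mixture at every history.*

*Proof.* See Appendix A.8. ∎

These two conditions say that the game from time $t$ onward, with the private histories as correlation device, is in an $\epsilon$-subjective correlated embedded equilibrium in the sense of Meulemans et al. (2025, Section 4.3). Every RUI thus solves Problem 2.4, and the planning loss $\delta$ in their Theorem 5.32 becomes zero.

## 5. The limits of reflective universal induction

### 5.1 The budget cannot be removed

Theorem 4.2 shows that $\rho$ dominates every mixture over unrestricted APOMs with oracle $\tau$ and lower semicomputable weights. The budget therefore costs at most a constant factor. One might hope to remove this factor as well, by defining the RUI directly over all APOMs. The next theorem rules this out for every prior and every oracle.

**Theorem 5.1.** *Let $u$ assign positive lower semicomputable weights to all APOMs, with $\sum_Mu_M\le1$. Let $\sigma$ be any probabilistic oracle and put $\xi:=\sum_Mu_M\lambda_M^\sigma$. No APOM with oracle $\sigma$ can, with probability one, approximate $\xi(b\mid h)$ to any requested accuracy for all $b$ and $h$. In particular, no oracle satisfies (1) with $\xi$ in place of $\rho^w_\tau$.*

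*Proof.* See Appendix A.9. ∎

For deterministic oracles, a Putnam-style diagonal argument already gives this conclusion (see Sterkenburg, 2019). Randomized answers evade that argument, as reflective oracles and RUIs demonstrate. Our proof instead uses the difference between printing a bit and printing nothing.

### 5.2 The complexity of reflective universal inductors

Meulemans et al. (2025, Problem 5.1) ask that a solution be no more incomputable than necessary. We can determine exactly what the RUI requires.

Let $\Phi_e$ be the $e$-th oracle Turing machine. A set $X$ has *PA degree relative to $\emptyset'$* if it computes a total binary function that agrees with $\Phi_e^{\emptyset'}(e)$ whenever that computation halts with a binary value.

**Theorem 5.2.** *For every prior $w$ and every $X\subseteq\mathbb N$, the following are equivalent:*

- *(a) $X$ computes a name of some $w$-RUI oracle;*
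- *(b) for some $w$-RUI $\rho$, $X$ computes a rational function that is everywhere within $1/32$ of $\rho(1\mid\cdot)$;*
- *(c) $X$ has PA degree relative to $\emptyset'$.*

**Corollary 5.3.** *For every prior $w$:*

1. *No $w$-RUI and no $w$-RUI oracle is limit computable.*
2. *Some $w$-RUI oracle has a name computable from a set $X$ with $X'\equiv_T\emptyset''$. In particular, this name is $\Delta^0_3$.*
3. *There are $2^{\aleph_0}$ distinct $w$-RUIs.*
4. *If a set $Z$ is not limit computable, then for some $w$-RUI oracle no APOM decides $Z$ with probability one. Hence Theorem 3.1 fails with $Z$ in place of $\emptyset'$.*

*Proof of Theorem 5.2 and Corollary 5.3.* See Appendix A.10. ∎

Part 3 answers the uniqueness question in Remark 5.17 of Meulemans et al. (2025).

## 6. Discussion

### 6.1 The connection between the RUI and reflective oracles

Box 2 compares our results with the earlier ones.

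> **Box 2: Comparison of the frameworks**
>
> | | Reflective oracles | RUI, as known before | RUI, this paper |
> |---|---|---|---|
> | Non-halting mass | reassigned | excluded | excluded |
> | Priors per oracle | all | one | all |
> | Planning | exact | approximate | exact |
> | Measures using unlimited calls | included | not known | included |
> | Arithmetical complexity | can be $\Delta^0_2$ | no bound given | can be $\Delta^0_3$, never $\Delta^0_2$ |

The remaining trade-off is one of computability. A mixture that leaves out non-halting mass reveals the halting problem to its own hypotheses, and must then predict what they do with it. This is why no RUI is limit computable.

Each machine $M$ contributes exactly $v_M\lambda_M^\tau$ to our mixtures. The class does contain other machines that generate completions of $\lambda_M^\tau$, and these enter with their own weights. Theorem 4.2 shows that this is true of every RUI.

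### 6.2 Limitations and future work

First, our planners contain a finite string $g$ that may depend on the oracle. This does not affect the grain-of-truth property, and Remark 3.7 removes the dependence for suitable priors. We do not know whether it can be removed for all priors.

Second, the agents may differ in their priors but still share one oracle. We do not know whether, for any two priors, there are corresponding RUIs with the same hypothesis class.

Third, the equilibria of Corollary 4.4 are subjective, so beliefs about actions that are never taken may remain wrong. The results concern idealized agents and give no computable approximation to them.

## Appendix A. Proofs

### A.1 Reading and sampling the forecasts

**Lemma A.1.** *The forecasts of $\rho$ are computable from $\tau$, and an APOM with oracle $\tau$ can almost surely generate a name of them. Given $h$, a single stage of an rAPOM can draw a bit that equals 1 with probability exactly $\rho(1\mid h)$.*

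*Proof.* We use bisection, as in Meulemans et al. (2025, Lemma 5.15). Put $\ell_0=0$. At step $n\ge1$, ask $\langle b,\ell_{n-1}+2^{-n},h\rangle$, receive $d_n$, and put $\ell_n=\ell_{n-1}+d_n2^{-n}$.

By (1), the answer 1 at threshold $p$ has positive probability only if $\rho(b\mid h)\ge p$. Likewise, the answer 0 has positive probability only if $\rho(b\mid h)\le p$. Thus, almost surely, $\ell_n\le\rho(b\mid h)\le\ell_n+2^{-n}$ for all $n$. Given a name of $\tau$ instead of the oracle, approximate the answer probability within $1/4$ and round it. This selects an answer of positive probability, so the same bounds hold.

For sampling we use a random binary digit, as in Knuth and Yao (1976). Before making any call, draw a budget $N\ge1$ with $\Pr[N=n]=2^{-n}$. Run $N$ bisection steps with $b=1$ and use $d_N$. Since $\sum_n2^{-n}d_n=\rho(1\mid h)$ almost surely,
$$\Pr[d_N=1]=\sum_n2^{-n}\,\mathbb E[d_n]=\rho(1\mid h).\qquad∎$$

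### A.2 Proof of Lemma 3.2

Call a string *complete* if it is a concatenation of zero or more blocks of the form $0^n1b$. Every string has exactly one of the forms $g0^j$ and $g0^n1$ with $g$ complete and $j,n\ge0$. Define an rAPOM $R$ by its behavior on its output so far:

- After $g0^j$, it prints 1 with probability $\rho(1\mid g0^j)$ and 0 otherwise, using Lemma A.1.
- After $g0^n1$, it runs $G$ on $(g,n)$ and prints the result.

In the first case, each bit $b$ has probability at least $\rho(b\mid g0^j)$, because $\rho$ is a semimeasure. Put $L:=\lambda_R^\tau/\rho$. For complete $g$ it follows that $L(g0^n1)\ge L(g)$, and therefore
$$L(g0^n1b)\ \ge\ L(g)\,\frac{p_b(G,(g,n))}{\rho(b\mid g0^n1)}.\tag{4}$$

Let $S$ be the supremum of $L$ over complete strings. Since $\rho\ge w_R\lambda_R^\tau$, we have $0<1/W=L(\varepsilon)\le S\le1/w_R$. Choose a complete $g$ with $L(g)\ge\frac34S$. The string $g0^n1b$ is complete, so the left side of (4) is at most $S$. Dividing by $S$ gives the claim.

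If $w_R\ge\frac34W$, then $L(\varepsilon)\ge\frac34S$, which justifies Remark 3.7. ∎

### A.3 Proof of Lemma 3.3

**The test.** Encode tuples $(M,x,p,k)$, with $k\ge0$, as natural numbers, using a computable injection with decidable range. For such a tuple and a string $g$, put
$$h_k:=g\,0^{\langle M,x,p,k\rangle}1,\qquad q_k:=\langle1,\tfrac12,h_k\rangle,\qquad z_k:=\tau(q_k).$$
Define the *reference value* $y$ to be $p$ if $p$ is rational and $z_0$ if $p=\star$. Let $a_k$ and $b_k$ be the probabilities that $M$ returns 1 and 0, respectively, within $k$ steps on input $x$. They increase to $a:=p_1(M,x)$ and $b:=p_0(M,x)$, and $a+b\le1$.

On input $(g,\langle M,x,p,k\rangle)$, the test $G$ sets $m:=12\cdot4^k$. It simulates $k$ steps of $M$ on $x$, independently $m$ times, and obtains empirical frequencies $\hat a$ and $\hat b$. If $p=\star$, it lets $\hat y$ be the mean of $m$ answers to $q_0$. Otherwise $\hat y:=p$. It then applies the first applicable rule:

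1. If $\hat a>\hat y+2^{-k}$, return 1.
2. If $\hat b>1-\hat y+2^{-k}$, return 0.
3. Ask $q_{k+1}$ and return the answer.

On numbers that encode no tuple, $G$ returns 0. It makes at most $mk+m+1$ calls, so it is a test. Fix $g$ as in Lemma 3.2, and set $h(M,x,p):=h_0$. By that lemma and (1),
$$\begin{aligned}\Pr[G\text{ returns }1\text{ at level }k]\ge\tfrac34&\ \Rightarrow\ \rho(1\mid h_k)\ge\tfrac9{16}\text{ and }z_k=1,\\ \Pr[G\text{ returns }0\text{ at level }k]\ge\tfrac34&\ \Rightarrow\ \rho(1\mid h_k)\le\tfrac7{16}\text{ and }z_k=0.\end{aligned}\tag{5}$$

**Accuracy.** Call a run *accurate* if $\hat a,\hat b,\hat y$ are within $2^{-k-1}$ of $a_k,b_k,y$. By Chebyshev's inequality, each estimate fails with probability at most $4^k/m=1/12$. A run is therefore accurate with probability at least $3/4$. In an accurate run, the condition of rule 1 implies $a_k>y$, and the condition of rule 2 implies $b_k>1-y$.

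**Case $y<a$.** Here $b_k\le1-a<1-y$, so rule 2 is never used in an accurate run. For all large $k$ we have $a_k>y+2^{1-k}$. At these levels every accurate run uses rule 1, and (5) gives $z_k=1$.

Now suppose $z_{k+1}=1$ for some $k\ge0$. An accurate run at level $k$ almost surely returns 1, whether it uses rule 1 or rule 3. So (5) applies at level $k$ too. Downward induction gives $\rho(1\mid h_0)\ge9/16$ and $z_0=1$.

**Case $y>1-b$.** Here $a_k\le1-b<y$, so rule 1 is never used in an accurate run. For all large $k$, every accurate run uses rule 2. The same induction gives $\rho(1\mid h_0)\le7/16$ and $z_0=0$.

For rational $p$, these two cases are part 2. For $p=\star$ we have $y=z_0$. The first case would give $1=z_0<a$, and the second would give $0=z_0>1-b$. Both are impossible, so $a\le z_0\le1-b$. This is part 1. ∎

### A.4 Proof of Lemma 3.5

Put
$$R_n:=\frac{\rho(0^n1)}{W}=\rho(1\mid0^n)\prod_{j<n}\rho(0\mid0^j)>0.$$
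By Lemma A.1, $R_n$ is computable from $\tau$.

Define an rAPOM $H$ as follows. After printing $0^n$, it draws a bit that equals 1 with probability $\rho(1\mid0^n)$. If the bit is 0, it prints 0. If the bit is 1, it searches, without further calls, for $n$ in a fixed enumeration of $\emptyset'$. If it finds $n$, it prints 1 and stops.

For $n\notin\emptyset'$ we have $\lambda_H^\tau(0^n1)=0$. For $n\in\emptyset'$,
$$\lambda_H^\tau(0^n1)=\rho(1\mid0^n)\prod_{j<n}\big(1-\rho(1\mid0^j)\big)\ \ge\ R_n.$$
The contribution of all other machines is
$$A_n:=\sum_{M\ne H}w_M\lambda_M^\tau(0^n1)=WR_n-w_H\lambda_H^\tau(0^n1).$$
By its defining sum, $A_n$ is lower semicomputable from $\tau$. It equals $WR_n$ if $n\notin\emptyset'$, and it is at most $(W-w_H)R_n$ otherwise.

Fix a rational $\theta$ with $W-w_H<\theta<W$. This choice depends only on $w$. Then
$$n\notin\emptyset'\iff A_n>\theta R_n.$$
The right side is semidecidable from any name of $\tau$. Running this search alongside the enumeration of $\emptyset'$ decides $\emptyset'$. ∎

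### A.5 Proof of Lemma 4.1

**One stage.** Fix $M$, $x$, a configuration at the start of a stage, and $\delta>0$. We claim that for some $s$, under every oracle, the probability that the stage is completed but takes more than $s$ steps is at most $\delta$.

The budget computation makes no calls. So there is $s_1$, independent of the oracle, such that it finishes after more than $s_1$ steps with probability at most $\delta/2$. The runs that finish it within $s_1$ steps reach finitely many configurations. Let $N$ bound their budgets.

For each such configuration and each $d\in\mathcal B^N$, consider the rest of the stage when the calls are answered by $d_1,d_2,\ldots$ in order. This computation depends only on the coins. Choose $s_2$ so that each of these finitely many computations finishes after more than $s_2$ steps with probability at most $2^{-N}\delta/2$. Under any oracle, the actual run agrees with one of the $2^N$ runs that start from the same configuration and use the same coins. A union bound proves the claim with $s=s_1+s_2$.

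**Several stages.** Only finitely many configurations can be reached in a bounded number of steps, whatever the oracle. We can therefore apply the claim to stages $1,\ldots,|h|$ in turn, with error $\delta/|h|$ each. It follows that $\lambda_{M,s}^\sigma(h;x)\to\lambda_M^\sigma(h;x)$ uniformly in $\sigma$.

**Effectivity.** For rational $\delta>0$, consider the following statement about $s$:
$$\lambda_{M,s'}^\sigma(h;x)-\lambda_{M,s}^\sigma(h;x)\le\delta\quad\text{for all }s'\ge s\text{ and all rational-valued }\sigma.$$
A counterexample involves only finitely many rationals, so $\emptyset'$ decides the statement. By uniform convergence it holds for some $s$, which $\emptyset'$ can find. By continuity of polynomials it then holds for all $\sigma$. Thus $\lambda_{M,s}^\sigma(h;x)$ is within $\delta$ of its limit, and it can be evaluated from a name of $\sigma$.

**Mixtures.** The weights $v_M$ and their sum are lower semicomputable, so they have names computable from $\emptyset'$. Hence $\emptyset'$ finds a finite set of machines that carries all but $\delta$ of the weight. Approximating their contributions approximates $\rho^v_\sigma(h)$. ∎

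### A.6 Proof of Theorem 4.2

Lemmas 3.5 and 4.1 show that (a) implies (b) and that $\rho^v$ is computable from $\tau$. The two forms of (b) are equivalent by Corollary 3.4. Clearly (c) implies (a).

**(b) implies (c).** The functions
$$s(h):=\frac{\lambda(h0)+\lambda(h1)}{\lambda(h)},\qquad t(h):=\frac{\lambda(h1)}{\lambda(h0)+\lambda(h1)}$$
are computable from $\tau$ wherever their denominators are positive. Corollary 3.6 gives total computable maps $q$ and $q'$ with $\tau(q(h))=s(h)$ and $\tau(q'(h))=t(h)$ on these domains.

After printing $h$, let the machine ask $q(h)$ and stop if the answer is 0. Otherwise it asks $q'(h)$ and prints the answer. By induction, it prints each $h$ with probability $\lambda(h)$, and it reaches a zero denominator with probability zero. This proves the equivalence and part 1.

**Part 2.** Let $\lambda$ be a semimeasure that is lower semicomputable from $\tau$. For $x=(h,q_1,\ldots,q_{|h|})$, let $m(x)$ be the probability that independent answers to $q_1,\ldots,q_{|h|}$ spell $h$. This is computable from $\tau$. On the set
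$$X:=\{x:m(x)>0\text{ and }m(x)\ge\lambda(h)\},$$
the functions $t_b(x):=\lambda(hb)/m(x)$ satisfy the hypotheses of Corollary 3.6. Let $q$ be the resulting map.

Consider the rPOM that, having asked $q_1,\ldots,q_{|h|}$ and printed $h$, asks $q(x)$ and prints the answer. It generates a measure $\mu$ with $\mu(h)=m(x)$. We show $\mu\ge\lambda$ by induction, starting from $\mu(\varepsilon)=1$.

Assume $\mu(h)\ge\lambda(h)$. If $\mu(h)=0$, then $\lambda(h0)=\lambda(h1)=0$. Otherwise $x\in X$, and $\mu(hb)\ge\mu(h)t_b(x)=\lambda(hb)$ for both $b$.

Finally, the output semimeasure of an extended machine is lower semicomputable from $\tau$ by Lemma 3.5. If it is a measure, then $\mu\ge\lambda$ forces $\mu=\lambda$. ∎

### A.7 Proof of Theorem 4.3

By Theorem 4.2 and the positivity of $\rho^v$, all coefficients in (2) and (3) are computable from $\tau$. The equations for $Q^*$ and $Q^1$ are $\gamma$-contractions in the supremum norm. Iterating them $m$ times from zero takes a finite computation at each history and has error at most $\gamma^m$. Hence $Q^*$ and each $Q^k$ are computable from $\tau$. Let $Q$ be any one of them.

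For a history $\eta$ and a proper prefix $c$ of an action codeword, put
$$m_b(\eta,c):=\max\{Q(\eta,a):\text{the codeword of }a\text{ begins with }cb\}.$$
Both sets are nonempty because the code is complete. The indicators
$$t_1:=\mathbf 1[m_1>m_0],\qquad t_0:=\mathbf 1[m_0>m_1]$$
are lower semicomputable from $\tau$, and their sum is at most one. Corollary 3.6 gives a query $q(\eta,c)$ whose answer $b$ almost surely satisfies $m_b=\max(m_0,m_1)$.

The policy starts with $c=\varepsilon$. While $c$ is not a codeword, it asks $q(\eta,c)$, prints the answer and appends it to $c$. This is an rPOM with one call per stage. Each step preserves the largest available value, so the resulting action maximizes $Q(\eta,\cdot)$.

For $Q=Q^k$ this is the claim. For $Q=Q^*$, the function $V^*:=\max_aQ^*(\cdot,a)$ solves the equation for $V^\pi$ in (2), so $V^\pi=V^*$. By monotonicity of $T$, $V^*$ bounds the value of every policy from above. Thus $\pi$ is an embedded best response. ∎

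### A.8 Proof of Corollary 4.4

Each action probability is a finite product of terms $\tau(q)$ and $1-\tau(q)$, with computable queries. The probabilities of finite joint histories are therefore computable from $\tau$.

Each turn adds at least one bit to the encoded history of agent $i$. So $\upsilon^i(h)$ is a finite, computably specified sum of such probabilities, taken over the minimal joint histories, ending in actions or percepts, whose encoding for agent $i$ extends $h$. Theorem 4.2 gives $\upsilon^i\in\mathcal M^\tau$, and dominance follows.

If the environment always produces a percept, then $\upsilon^i$ is a measure on infinite action-percept sequences. Normalize $\rho^{v_i}$ at $\varepsilon$ and assign its missing mass to a terminal symbol that repeats forever. The resulting measure dominates $\upsilon^i$ on cylinders, and hence on all Borel sets.

The theorem of Blackwell and Dubins (1962) states that if $P\ll P'$ are measures on sequences over a finite alphabet, then their conditional laws of the future merge in total variation, $P$-almost surely. Hence $D_\infty(\rho^{v_i},\upsilon^i\mid\eta^i_{<t})\to0$ almost surely for each $i$. Convergence in probability and a union bound over the agents give the stated inequality. The policies are exact best responses by Theorem 4.3. ∎

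### A.9 Proof of Theorem 5.1

Suppose that such an APOM exists. Put $W:=\sum_Mu_M$ and $R_n:=\xi(0^n1)/W$. Each $R_n$ is positive and is a finite product of conditionals of $\xi$. It can therefore be approximated with oracle $\sigma$, with zero probability of error. Also $\sum_nR_n\le1$.

Let $(\theta_n)$ be a computable enumeration of $\mathbb Q$. By the recursion theorem, there is an APOM $H$ that knows its own description. Write
$$A_n:=\sum_{M\ne H}u_M\lambda_M^\sigma(0^n1),$$
which is lower semicomputable from $\sigma$. The machine $H$ acts as follows.

1. It draws a uniform $U\in[0,1]$ and searches for $n$ with $\sum_{j<n}R_j<U<\sum_{j\le n}R_j$. Each $n$ is selected with probability exactly $R_n$.
2. Using fresh calls, it estimates the values $\sigma(q)$ by empirical means, to all accuracies and on demand. It chooses the sample sizes so that the failure probabilities sum to at most $1/4$. With probability at least $3/4$, the estimates form a name of $\sigma$.
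3. Treating these estimates as a name, it tries to verify $A_n>\theta_nR_n$. If it succeeds, it prints $0^n1$ and stops. It prints nothing otherwise.

When the estimates form a name, the verification succeeds exactly when the inequality is true. Hence
$$A_n>\theta_nR_n\ \Rightarrow\ \lambda_H^\sigma(0^n1)\ge\tfrac34R_n,\qquad A_n\le\theta_nR_n\ \Rightarrow\ \lambda_H^\sigma(0^n1)\le\tfrac14R_n.$$
On the other hand, $A_n=WR_n-u_H\lambda_H^\sigma(0^n1)$. Choose $n$ with
$$W-\tfrac34u_H<\theta_n<W-\tfrac14u_H.$$
If $A_n>\theta_nR_n$, then $A_n\le(W-\frac34u_H)R_n<\theta_nR_n$. If $A_n\le\theta_nR_n$, then $A_n\ge(W-\frac14u_H)R_n>\theta_nR_n$. Both cases are contradictory.

The last assertion follows because (1) would permit the bisection in Lemma A.1. ∎

### A.10 Proofs of Theorem 5.2 and Corollary 5.3

A $\Pi^0_1(\emptyset')$ class is a subset of $\mathcal B^{\mathbb N}$ whose complement is the union of a set of cylinders that is enumerable from $\emptyset'$. We use the following standard facts about a nonempty such class, all relativized to $\emptyset'$ (Jockusch and Soare, 1972; Downey and Hirschfeldt, 2010, Chapter 2).

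- Every set of PA degree relative to $\emptyset'$ computes a member.
- Some member $Y$ satisfies $(Y\oplus\emptyset')'\equiv_T\emptyset''$.
- If $Z\not\le_T\emptyset'$, some member $Y$ satisfies $Z\not\le_TY\oplus\emptyset'$.

For $Y\in\mathcal B^{\mathbb N}$, let $\sigma_Y(q)$ be the real whose binary digits form column $q$ of $Y$. Every oracle has this form, and $Y$ computes a name of $\sigma_Y$. Put
$$\mathcal P:=\{Y:\sigma_Y\text{ is a }w\text{-RUI oracle}\}.$$
A violation of (1) consists of two strict inequalities: either $\rho^w_{\sigma_Y}(b\mid h)>p$ and $\sigma_Y(\langle b,p,h\rangle)<1$, or $\rho^w_{\sigma_Y}(b\mid h)<p$ and $\sigma_Y(\langle b,p,h\rangle)>0$. By Lemma 4.1, violations are uniformly semidecidable from $Y\oplus\emptyset'$. So $\mathcal P$ is a $\Pi^0_1(\emptyset')$ class, and it is nonempty by Theorem 2.3.

**Theorem 5.2.** The first fact shows that (c) implies (a). Lemma A.1 shows that (a) implies (b).

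Assume (b), and let $\tau$ be the corresponding oracle. By Corollary 3.4 and Lemma 3.5, some APOM $D$ with oracle $\tau$ simulates $\Phi_e^{\emptyset'}(e)$ on input $e$ and returns its value when that value is binary. By Lemma 3.3, $\rho(1\mid h(D,e,\frac12))$ is at least $9/16$ if the value is 1, and at most $7/16$ if it is 0. Comparing the given approximation with $1/2$ defines an $X$-computable total binary function as required in (c). ∎

**Corollary 5.3, part 1.** A limit computable function has a name computable from $\emptyset'$. By diagonalization, $\emptyset'$ does not have PA degree relative to itself. Apply Theorem 5.2.

**Part 2.** Apply the second fact to $\mathcal P$ and take $X=Y\oplus\emptyset'$.

**Part 3.** By Lemma 4.1, the map $Y\mapsto(\rho^w_{\sigma_Y}(1\mid h))_{h\in\mathcal B^*}$ is continuous. The image $\mathcal I$ of $\mathcal P$ is therefore a nonempty compact subset of $[0,1]^{\mathcal B^*}$.

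Suppose $\iota\in\mathcal I$ is isolated. Then a closed rational box, constraining finitely many coordinates, meets $\mathcal I$ only in $\iota$. The members of $\mathcal P$ that map into this box form a nonempty $\Pi^0_1(\emptyset')$ class $\mathcal P'$. For rational $t$, we have $\iota_h>t$ exactly when the $\Pi^0_1(\emptyset')$ class
$$\{Y\in\mathcal P':\rho^w_{\sigma_Y}(1\mid h)\le t\}$$
is empty. By compactness, this is semidecidable from $\emptyset'$. The same holds for $\iota_h<t$. So $\emptyset'$ computes a name of $\iota$, contradicting Theorem 5.2. Hence $\mathcal I$ is perfect and has cardinality $2^{\aleph_0}$.

**Part 4.** By the third fact, choose $Y\in\mathcal P$ with $Z\not\le_TY\oplus\emptyset'$. Suppose an APOM decided $Z$ with probability one using $\sigma_Y$. Its return probabilities are lower semicomputable from $\sigma_Y$. On each input, $Y$ could then wait until one of them exceeds $1/2$, and so decide $Z$. This is a contradiction. ∎
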